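\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb E}\def\F{\mathbb F}\def\G{\mathbb G}\def\N{\mathbb N}
\def\P{\mathbb P}\def\R{\mathbb R}\def\T{\mathbb T}\def\Z{\mathbb Z}
\def\Ac{\mathcal A}\def\Bc{\mathcal B}\def\Dc{\mathcal D}\def\Ec{\mathcal E}
\def\Fc{\mathcal F}\def\Gc{\mathcal G}\def\Lc{\mathcal L}\def\Mc{\mathcal M}
\def\Pc{\mathcal P}\def\Sc{\mathcal S}\def\Vc{\mathcal V}\def\Wc{\mathcal W}
\def\xb{\mathbf x}\def\yb{\mathbf y}\def\ub{\mathbf u}
\def\us{\mathsf u}\def\ws{\mathsf w}
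\def\eps{\varepsilon}\def\dd{\mathrm d}\def\mub{\overline\mu}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Tr}{Tr}

\title{McKean--Vlasov optimal control:\\ a converse to the dynamic programming principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a converse to the dynamic programming principle for McKean--Vlasov control with common noise, in the time--homogeneous case and on the torus of dimension $n\ge2$. Consider a semigroup of monotone convex operators, commuting with constants, on the continuous functions of a probability measure. Assume that its generator exists on smooth cylinder functions and is local for the distance $\Wc_\infty$, and that the semigroup obeys a stability estimate for the distance $\Wc_2$. Then it is exactly the value function of a McKean--Vlasov control problem in weak formulation. This problem has countably many common Brownian motions, and its reward, which may equal $-\infty$, depends on the conditional joint law of state and control. We also characterise the generators of these semigroups, with no range condition. The representation formula fails when $n=1$.
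\end{abstract}

\section{Introduction}

In a McKean--Vlasov control problem with common noise, one steers a diffusion whose coefficients and rewards depend on its own conditional distribution. The dynamic programming principle (DPP) holds once this conditional distribution is taken as the state variable. It was proved, with or without common noise, by Lauri\`ere and Pironneau \cite{LP}, Pham and Wei \cite{PW}, Bayraktar, Cosso and Pham \cite{BCP}, and for general Borel data by Djete, Possama\"i and Tan \cite{DPT}. The model of \cite{DPT} has a definite structure. Each particle is driven by a private Brownian motion and by a common one, all coefficients are controlled, the data depend on the joint law of state and control, and two filtrations are tied together by an $(H)$--hypothesis. For time--homogeneous Markovian data, the DPP says that the maps sending the terminal reward to the value function form a semigroup of monotone convex operators on functions of a probability measure.

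\medskip
It is natural to ask how much of this structure is a modelling choice. A semigroup acting on functions of a measure makes no reference to particles, Brownian motions or filtrations. There might therefore be other dynamic programming principles of diffusion type on the Wasserstein space, which no McKean--Vlasov problem describes.

We show that on the torus of dimension $n\ge2$ there are none, under two assumptions. The first is that the generator exists on smooth cylinder functions and is local for $\Wc_\infty$. The second is a stability estimate in $\Wc_2$. Both hold for the problems of \cite{DPT} with bounded Lipschitz periodic data. By Theorem \ref{thm:converse}, every such semigroup is the value function of a weak McKean--Vlasov control problem, whose reward is the Legendre transform of the generator. The only substantial additions to the framework of \cite{DPT} are that the common noise has countably many components and that the reward may equal $-\infty$. Theorem \ref{thm:generation} identifies the generators by four pointwise conditions, and gives a dual formula for the value. In the linear case, every Feller process of probability measures that satisfies the two assumptions is the conditional law of a continuous It\^o process.

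\medskip
In finite dimension such questions have a long history. Courr\`ege \cite{Cou} described the linear operators satisfying the maximum principle. Lions and Nisio \cite{LN}, Alvarez, Guichard, Lions and Morel \cite{AGLM}, and Biton \cite{Bit} related axioms on nonlinear semigroups to parabolic equations. On a general Polish space, Criens and Kupper \cite{CK} represent convex semigroups by a penalty on path laws. For a space of measures, this abstract penalty provides neither a particle nor a running reward.

On spaces of measures, Larsson and Svaluto-Ferro \cite{LSF} solve martingale problems by means of the maximum principle, and Lacker, Shkolnikov and Zhang \cite{LSZ} lift solutions of a given stochastic Fokker--Planck equation to particles. Uniqueness for Bellman equations with common noise is studied by, among others, Daudin, Jackson and Seeger \cite{DJS}, Zhou, Touzi and Zhang \cite{ZTZ}, and Bayraktar, Ekren, He and Zhang \cite{BEHZ}. In these works on Bellman equations, the form of the Hamiltonian and its regularity are assumed. The work closest to ours is that of Cavagnari, Savar\'e and Sodini \cite{CSS}, on deterministic uncontrolled flows generated by a given probability vector field. They pass from dissipativity along optimal couplings to dissipativity along all couplings, and deduce a Lagrangian description of the flow. We know of no earlier converse to the DPP for McKean--Vlasov control.

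\medskip
The difficulty is that no coefficients are given, so that their existence, their integrability and their dependence on the measure must all be extracted from the axioms. We first identify the generator at empirical measures. We then propagate the stability estimate along collision--free segments, an idea borrowed from \cite{CSS}; this is where $n\ge2$ enters. Contracting part of a configuration into a small empty ball yields uniform integrability of the drift and covariance, which allows us to pass to arbitrary measures.

It remains to prove that every admissible control of the resulting problem is dominated by the semigroup. The coefficients are only known to satisfy a one--sided inequality in the mean. We therefore prove a comparison lemma in which the variables are doubled with an entropic transport cost, and the private noise is handled by a Cram\'er--Rao type integration by parts.

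\medskip
Section \ref{sec:form} sets out the control problem and the axioms. Section \ref{sec:main} states the results and gives two counterexamples, and Section \ref{sec:proofs} contains the proofs. Path--dependent data, non--compact state spaces and the strong formulation are not treated.

\medskip
{\bf Notations}. $(i)$ We write $\T:=\R^n/\Z^n$, with distance $d$, and regard points of $\R^n$ as points of $\T$ when needed. The set $\Pc$ of probability measures on $\T$ is compact for the Wasserstein distance $\Wc_2$. The number $\Wc_\infty(\mu,\nu)$ is the least $r$ such that some coupling of $\mu$ and $\nu$ is carried by $\{d\le r\}$. We put $\langle\mu,\phi\rangle:=\int\phi\,\dd\mu$.

\smallskip\noindent
$(ii)$ The space $\Dc$ of cylinder functions consists of the maps $F(\mu)=\varphi(\langle\mu,\phi_1\rangle,\dots,\langle\mu,\phi_k\rangle)$, with $\varphi\in C^\infty(\R^k)$ and $\phi_i\in C^\infty(\T)$. It is dense in $C(\Pc)$.

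\smallskip\noindent
$(iii)$ For matrices, $A:A'$ and $|A|$ are the Hilbert--Schmidt product and norm. Let $J:=\left(\begin{smallmatrix}I&-I\\-I&I\end{smallmatrix}\right)$. For positive semi--definite $a$ and $a'$, we have (see \cite{OP,BJL}; the second equality is semi--definite duality)
\begin{equation}\label{eq:bures}
\mathfrak b(a,a'):=\min\big\{J:A\ \big|\ A\ge0\text{ has diagonal blocks }a,a'\big\}
=\sup\big\{M:a-M':a'\ \big|\ \mathrm{diag}(M,-M')\le J\big\}.
\end{equation}
For any square $\sigma$ with $\sigma\sigma^\top=a$, this number is also the minimum of $|\sigma-\sigma'|^2$ over square $\sigma'$ with $\sigma'\sigma'^\top=a'$.

\section{The McKean--Vlasov control problem and Bellman semigroups}\label{sec:form}

\subsection{A weak formulation}

The controller chooses the three coefficients directly. The action space is $U:=\R^n\times\R^{n\times n}\times\ell^2(\R^n)$. For $u=(b,\sigma,\gamma)\in U$, we view $\gamma=(\gamma^k)_{k\ge1}$ and $\Sigma:=(\sigma,\gamma)$ as matrices with $n$ rows, and set
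\[
z(u):=|b|+|\Sigma|^2 .
\]
The components of any $U$--valued object are denoted by these letters, with the same primes or indices. Let $\Mc$ be the set of probability measures $m$ on $\T\times U$ with $\langle m,z\rangle<\infty$. It is Polish for weak convergence together with convergence of $\langle m,z\rangle$. Those with first marginal $\mu$ form the set $\Mc(\mu)$. For $F\in\Dc$, and $(X,\alpha)$ with law $m\in\Mc(\mu)$, let
\begin{equation}\label{eq:Lm}
\Lc^mF:=\sum_i\partial_i\varphi\;\E\Big[b\cdot\nabla\phi_i(X)+\tfrac12\Sigma\Sigma^\top:\nabla^2\phi_i(X)\Big]
+\frac12\sum_{i,j}\partial^2_{ij}\varphi\;\E\big[\gamma^\top\nabla\phi_i(X)\big]\cdot\E\big[\gamma^\top\nabla\phi_j(X)\big],
\end{equation}
where $\varphi$ is differentiated at $(\langle\mu,\phi_i\rangle)_i$. This is continuous in $m$. When $\alpha=(0,I,0)$, we denote it by $\Bc F(\mu)$; thus $\Bc$ generates the heat flow.

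Suppose that $\alpha$ is bounded and has finitely many non--zero columns. Then $\Lc^mF$ is the derivative at $h=0$ of $\E[F(\Law(X+hb+\sqrt h(\sigma\epsilon+\gamma\epsilon')\,|\,\epsilon'))]$, where $\epsilon,\epsilon'$ are independent vectors of random signs. By truncation, for every $m\in\Mc(\mu)$,
\begin{equation}\label{eq:mp}
\Lc^mF\le0\ \text{ if $F$ is maximal at $\mu$},\qquad \Lc^mF=0\ \text{ if $F$ vanishes on a $\Wc_\infty$--ball around $\mu$}.
\end{equation}

\begin{definition}\label{def:weak}
A weak control on $[0,T]$ with initial law $\nu\in\Pc$ consists of a probability space, two filtrations $\G\subseteq\F$, and processes $(X,W,B,\alpha)$ with the following properties.
\begin{itemize}
\item[$(i)$] $\P[D|\Gc_t]=\P[D|\Gc_T]$ for all $t\le T$ and $D\in\Fc_t\vee\sigma(W)$.
\item[$(ii)$] $W^1,\dots,W^n,B^1,B^2,\dots$ are independent $\F$--Brownian motions, $B$ is $\G$--adapted, $X_0$ has law $\nu$, and $(X_0,W)$ is independent of $\Gc_T$.
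\item[$(iii)$] $\alpha$ is $U$--valued and $\F$--predictable, $\E\int_0^Tz(\alpha_t)\dd t<\infty$, and $X$ is a $\T$--valued $\F$--adapted process with
\[
\dd X_t=b_t\,\dd t+\sigma_t\,\dd W_t+\gamma_t\,\dd B_t .
\]
\end{itemize}
We write $\mu_t:=\Law(X_t|\Gc_t)$ and $\mub_t:=\Law(X_t,\alpha_t|\Gc_t)$.
\end{definition}

Given a Borel reward $L:\Mc\to[-\infty,\infty)$ which is bounded above, and $f\in C(\Pc)$, the value function is
\begin{equation}\label{eq:value}
\Vc^L_Tf(\nu):=\sup\ \E\bigg[\int_0^TL(\mub_t)\,\dd t+f(\mu_T)\bigg],
\end{equation}
the supremum being over weak controls with initial law $\nu$.

\begin{remark}\label{rem:ito}
$(i)$ This is the weak formulation of \cite[Definition 2.1]{DPT} on the torus, with countably many common Brownian motions and the integrability condition adapted to $z$. We ask only $X_0$, rather than all of $\Fc_0$, to be independent of $\Gc_T$. This is immaterial, since the $\sigma$--fields at time $0$ can be reduced. The set $\{L=-\infty\}$ encodes constraints, and in particular the dependence of the coefficients on the state and its law.

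$(ii)$ One checks on step processes that $\E[\int H\dd W|\Gc_T]=0$ and $\E[\int H\dd B^k|\Gc_T]=\int\E[H_s|\Gc_s]\dd B^k_s$. By It\^o's formula, $F(\mu_t)-\int_0^t\Lc^{\mub_s}F\,\dd s$ is then a continuous $\G$--martingale for each $F\in\Dc$. The usual extension to time--dependent $F$ holds.
\end{remark}

\subsection{Bellman semigroups}

\begin{definition}\label{def:semigroup}
A family of maps $S_t:C(\Pc)\to C(\Pc)$, $t\ge0$, is a Bellman semigroup if the following hold.
\begin{itemize}
\item[{\rm(S1)}] $S_0$ is the identity, and $S_{t+s}=S_tS_s$.
\item[{\rm(S2)}] Each $S_t$ is non--decreasing and convex, and $S_t(f+c)=S_tf+c$ for $c\in\R$.
\item[{\rm(S3)}] For each $F\in\Dc$, $(S_tF-F)/t$ converges uniformly as $t\searrow0$. Its limit $\Ac F$ is local: $\Ac F(\mu)=\Ac G(\mu)$ whenever $F=G$ on a $\Wc_\infty$--ball around $\mu$.
\item[{\rm(S4)}] There is $K\ge0$ such that, for all $\lambda\ge1$, $t\ge0$ and $f,g\in C(\Pc)$,
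\[
f(\mu)-g(\nu)\le\lambda\Wc_2^2(\mu,\nu)\ \text{ on }\Pc^2
\quad\Longrightarrow\quad
S_tf(\mu)-S_tg(\nu)\le\lambda e^{Kt}\Wc_2^2(\mu,\nu)+\frac{Kt}\lambda\ \text{ on }\Pc^2 .
\]
\end{itemize}
We call $\Ac:\Dc\to C(\Pc)$ its generator.
\end{definition}

Condition (S1) is the DPP, and (S2) holds for any supremum of expected rewards. Condition (S4) is a commutation with inf--convolution, of the kind that is dual to Wasserstein contraction for linear semigroups (Kuwada \cite{Kuw}). For $f\in C(\Pc)$, let
\[
\eps_f(\lambda):=\max_{\Pc^2}\big\{f(\mu)-f(\nu)-\lambda\Wc_2^2(\mu,\nu)\big\},
\]
which tends to $0$ as $\lambda\to\infty$. Conditions (S2) and (S4) imply
\begin{equation}\label{eq:cont}
S_tf(\mu)-S_tf(\nu)\le\eps_f(\lambda)+\lambda e^{Kt}\Wc_2^2(\mu,\nu)+Kt/\lambda,
\end{equation}
so that they already force $S_tf$ to be continuous.

\begin{proposition}\label{prop:lip}
Consider the weak problem of \cite{DPT}, with a Polish action space $A$ of finite diameter. Assume that the three coefficients and the running reward are bounded Borel functions on $\T\times\Pc(\T\times A)\times A$, independent of time, and Lipschitz for $d$ and $\Wc_2$ uniformly in the action. Let $S_Tf$ be its value for the horizon $T$ and the terminal reward $f(\mu_T)$. Then $S$ is a Bellman semigroup.
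\end{proposition}

\begin{proof}
Condition (S2) is clear. Take a control started from $\mu$, and let $w:=\Wc_2(\mu,\nu)$. After adding an independent uniform variable to $\Fc_0$, we can find $X'_0$ with law $\nu$ on $\T$ and $\E|X_0-X_0'|^2=w^2$. Solve the equation from $X_0'$ with the same control process \cite[Theorem A.3]{DPT}. Gronwall's lemma gives $\E|X_s-X'_s|^2\le e^{Cs}w^2$. For $f$ and $g$ as in (S4), the first reward exceeds the second by at most
\[
\lambda e^{Ct}w^2+Cte^{Ct}w\le\lambda e^{(2C+1)t}w^2+C^2t/\lambda .
\]
This gives (S4), and continuity by \eqref{eq:cont}. Condition (S1) is the Markovian DPP of \cite[Section 3.2]{DPT}.

Fix $F\in\Dc$. For $\bar\nu\in\Pc(\T\times A)$, let $H(\bar\nu)$ be the mean running reward plus \eqref{eq:Lm} for the corresponding coefficients. This function is Lipschitz along couplings which keep the action fixed. Its supremum $\Ac F(\nu)$ over the $\bar\nu$ with first marginal $\nu$ is therefore Lipschitz, and it is local by \eqref{eq:mp}. Since $\E|X_s-X_0|^2\le Cs$ for $s\le1$, It\^o's formula yields $S_tF\le F+t\Ac F+Ct^{3/2}$. Controls which are $\Fc_0$--measurable and constant in time yield the matching lower bound.
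\end{proof}

\section{The converse to the dynamic programming principle}\label{sec:main}

\subsection{The general case}

The Legendre transform of a map $\Ac:\Dc\to C(\Pc)$ is the function
\begin{equation}\label{eq:legendre}
L(m):=\inf_{F\in\Dc}\big\{\Ac F(\mu)-\Lc^mF\big\},\qquad m\in\Mc(\mu),\ \mu\in\Pc .
\end{equation}
It is upper semi--continuous and bounded above.

\begin{theorem}\label{thm:converse}
Let $n\ge2$, let $S$ be a Bellman semigroup, and let $L$ be the Legendre transform of its generator. Then
\[
S_Tf(\nu)=\Vc^L_Tf(\nu),\qquad\text{for all }T\ge0,\ f\in C(\Pc),\ \nu\in\Pc,
\]
and the supremum in \eqref{eq:value} is attained.
\end{theorem}

We next describe the generators.

\begin{definition}
A map $\Ac:\Dc\to C(\Pc)$ is a Bellman operator if, for some $K\ge0$ and all $F,G\in\Dc$,
\begin{itemize}
\item[{\rm(G1)}] $\Ac$ is convex;
\item[{\rm(G2)}] $\Ac F(\mu)\le\Ac G(\mu)$ whenever $F-G$ attains its maximum at $\mu$;
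\item[{\rm(G3)}] $\Ac$ is local, in the sense of {\rm(S3)};
\item[{\rm(G4)}] $\Ac F(\mu)-\Ac G(\nu)\le K\lambda\Wc_2^2(\mu,\nu)+K/\lambda$ whenever $\lambda\ge1$ and the function $F(\mu')-G(\nu')-\lambda\Wc_2^2(\mu',\nu')$ attains its maximum at $(\mu,\nu)$.
\end{itemize}
\end{definition}

Let $\Sc_T(f)$ be the set of classical cylindrical supersolutions. These are the functions $\Phi(t,\mu)=\varphi(t,(\langle\mu,\phi_i\rangle)_{i\le k})$, with $\phi_i$ smooth and with $\partial_t\varphi$ and all space derivatives of $\varphi$ continuous, such that $\partial_t\Phi\ge\Ac\Phi$ on $[0,T]\times\Pc$ and $\Phi(0,\cdot)\ge f$.

\begin{theorem}\label{thm:generation}
Let $n\ge2$. Taking the generator is a bijection from Bellman semigroups onto Bellman operators. For a Bellman operator $\Ac$ with Legendre transform $L$, the following hold.
\begin{itemize}
\item[$(i)$] $\Ac F(\mu)=\max_{m\in\Mc(\mu)}\{\Lc^mF+L(m)\}$, and some maximiser is carried by the graph of a Borel map $\T\to U$.
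\item[$(ii)$] $\Vc^L_Tf(\nu)=\inf\{\Phi(T,\nu):\Phi\in\Sc_T(f)\}$, and the supremum in \eqref{eq:value} is attained.
\item[$(iii)$] $\Vc^L$ is a Bellman semigroup with generator $\Ac$.
\end{itemize}
\end{theorem}

\begin{remark}
The formula in $(i)$ has the form of the Hamiltonian obtained heuristically in \cite[Section 3.3.2]{DPT}, which is thus forced by (G1)--(G4). In contrast with the Hille--Yosida and Crandall--Liggett theorems, no range condition is needed. Nor do we assume ellipticity, or any bound on the coefficients. For instance, finite sums and maxima of Bellman operators are Bellman operators, and hence generate Bellman semigroups.
\end{remark}

\subsection{The linear case}

\begin{corollary}\label{cor:linear}
Let $n\ge2$, and let $(P_t)$ be a conservative Feller semigroup on $\Pc$ whose generator $\Ac$ is defined and local on $\Dc$. Assume that, for some $K$ and all $t,\mu,\nu$, the laws $P_t(\mu,\cdot)$ and $P_t(\nu,\cdot)$ have a coupling under which $\E[\Wc_2^2]\le e^{Kt}\Wc_2^2(\mu,\nu)$. Then, for all $T$ and $\nu$, there is a weak control whose conditional law $(\mu_t)_{t\le T}$ is a Markov process with semigroup $(P_t)$, started from $\nu$.
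\end{corollary}

\begin{proof}
The family $(P_t)$ is a Bellman semigroup. Since $\Ac$ is linear, $L(m)=0$ if $\Lc^mF=\Ac F(\mu)$ for all $F$, and $L(m)=-\infty$ otherwise. An optimal control for the terminal reward $0$ therefore satisfies $\Lc^{\mub_t}F=\Ac F(\mu_t)$ for all $F$, almost everywhere. By Remark \ref{rem:ito}, $\E[f(\mu_{s+t})|\Gc_s]\le\Phi(t,\mu_s)$ for each $\Phi\in\Sc_t(f)$. The infimum of these continuous functions is that of a countable subfamily, and it equals $P_tf$ by the two theorems. Apply the resulting inequality to $f$ and $-f$.
\end{proof}

\subsection{Discussion: the role of locality and of the dimension}

\begin{example}[Locality for $\Wc_2$ is not enough]
The Fleming--Viot process without mutation \cite[Section 10.4]{EK} is a Feller process on $\Pc$, with generator $\frac12\sum_{i,j}\partial^2_{ij}\varphi\,\mathrm{Cov}_\mu(\phi_i,\phi_j)$. This operator is local for $\Wc_2$. Condition (S4) holds with $K=0$: run the process on $\T\times\T$ from an optimal coupling, and note that linear functionals are martingales. When started from $\frac12(\delta_x+\delta_y)$, the process changes the masses of the two atoms without moving them. No weak control does this, since a continuous process with values in $\{x,y\}$ is constant and $X_0$ is independent of $\Gc_T$. Locality for $\Wc_\infty$ is what excludes such reweighting of the population.
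\end{example}

\begin{example}[Theorem \ref{thm:converse} fails when $n=1$]
A measure on the circle is the image of Lebesgue measure on $[0,1)$ by a non--decreasing map $q$ with $q(\cdot+1)=q+1$, unique up to a shift of the argument. The distance $\Wc_2$ is the $L^2(0,1)$--distance minimised over shifts \cite{DSS}. The formula
\[
q_t:=e^{-t}q+(1-e^{-t})\Big(\mathrm{id}+\int_0^1(q(v)-v)\,\dd v\Big)
\]
thus defines a flow of $\Wc_2$--contractions $\Theta_t$ of $\Pc$. Its velocity and acceleration are uniformly bounded, so that $S_tf:=f\circ\Theta_t$ is a Bellman semigroup. The velocity has mean zero, hence the generator vanishes at $\delta_0$. The null control started from $\delta_0$ then has $L=0$, and $\Vc^L_Tf(\delta_0)\ge f(\delta_0)$ for every $f$. But $\Theta_T\delta_0$ is uniform on an arc, so $\Vc_T^L\ne S_T$ for $T>0$.
\end{example}

\section{Proofs of the main results}\label{sec:proofs}

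The generator of a Bellman semigroup is a Bellman operator: (G1) and (G2) follow from (S2), and (G4) follows by differentiating (S4) at $t=0$. From now on $n\ge2$, and $\Ac$ is a fixed Bellman operator with Legendre transform $L$. We put
\[
K_0:=\max_\Pc|\Ac0|,\qquad \ell:=1+K_0-L\ge1 .
\]

\subsection{Reformulation of the generator as a Hamiltonian}

\subsubsection{Empirical measures}

For $\xb\in(\R^n)^N$ and $\ub\in U^N$, let $\mu_\xb:=\frac1N\sum_i\delta_{x_i}$ and $m_{\xb,\ub}:=\frac1N\sum_i\delta_{(x_i,u_i)}$. Let $U_N$ consist of the $\ub$ with $\gamma_i^k=0$ for $k>Nn$. Stacking the $\gamma_i$ then gives a square matrix $\gamma$, and we set $a_i:=\sigma_i\sigma_i^\top$ and $c:=\gamma\gamma^\top$.

We call $\xb$ \emph{separated} if its components are distinct in $\T$. For such $\xb$ and small $r>0$, take smooth $\chi_i:\T\to[0,1]$, equal to $1$ on the ball of radius $r$ around $x_i$ and supported in the ball of radius $2r$. These supports are disjoint. With $\xi:=x-x_i$ as a local coordinate, define the cylinder functions
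\[
p_i(\nu):=N\langle\nu,\chi_i\rangle,\qquad e_i(\nu):=N\langle\nu,\chi_i\,\xi\rangle,\qquad s_i(\nu):=N\langle\nu,\chi_i\,\xi\xi^\top\rangle,
\]
and $e:=(e_i)_{i\le N}$. For $m=m_{\xb,\ub}$, we have
\begin{equation}\label{eq:coord}
\Lc^me_i=b_i,\qquad\Lc^m(s_i-e_ie_i^\top)=a_i,\qquad\Lc^m(ee^\top)=c .
\end{equation}

\begin{lemma}\label{lem:emp}
If $\xb$ is separated and $F\in\Dc$, then $\Ac F(\mu_\xb)=\Lc^mF+L(m)$ for some $m=m_{\xb,\ub}$ with $\ub\in U_N$.
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, there is a linear form $\Lambda$ on $\Dc$ such that $\Ac G(\mu_\xb)-\Lambda G$ is minimal at $G=F$. Testing with large multiples of $G$, and using (G2) and (G3), we see that $\Lambda$ has the two properties in \eqref{eq:mp}. It suffices to show that any such form equals some $\Lc^m$.

Let $G=\varphi(\langle\cdot,\phi\rangle)$, with $\phi$ vector--valued. Put $R:=\sum_i\Tr s_i$ and $y(\nu):=\sum_i\langle\nu,\chi_i(\phi-\phi(x_i))\rangle$. The function $\widetilde G:=\varphi(\langle\mu_\xb,\phi\rangle+y)$ equals $G$ on a $\Wc_\infty$--ball around $\mu_\xb$. On all of $\Pc$ we have $|y|\le Cr$ and $|y|^2\le CR$. Taylor's formula gives
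\[
|\widetilde G-P_G|\le CrR\quad\text{on }\Pc,
\]
where $P_G$ is a linear combination of $1$ and of the entries of $e$, $s_i$ and $ee^\top$. Neither $C$ nor the coefficients of $P_G$ depend on $r$. Since $R(\mu_\xb)=0$, we get $|\Lambda G-\Lambda P_G|\le Cr\Lambda R$. By locality, $\Lambda P_G$ and $\Lambda R$ do not depend on $r$, so $\Lambda G=\Lambda P_G$. The same holds for each $\Lc^m$ with $m\in\Mc(\mu_\xb)$.

The matrices $ee^\top$ and $p_is_i-e_ie_i^\top$ are positive semi--definite on $\Pc$ and vanish at $\mu_\xb$, and $p_i=1$ on a $\Wc_\infty$--ball. Hence $\Lambda(ee^\top)\ge0$ and $\Lambda(s_i-e_ie_i^\top)\ge0$. Taking square roots and using \eqref{eq:coord}, we find $\ub\in U_N$ such that $\Lc^m$ and $\Lambda$ agree on every $P_G$.
\end{proof}

\begin{lemma}\label{lem:segment}
Assume that every point of the segment $[\xb,\yb]\subset(\R^n)^N$ is separated, and put $v_i:=x_i-y_i$. Let $\lambda\ge1$, and let $m=m_{\xb,\ub}$, with $\ub\in U_N$ and $L(m)>-\infty$. Then there is $m'=m_{\yb,\ub'}$, with $\ub'\in U_N$, such that
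\begin{equation}\label{eq:structure}
L(m)-L(m')+\frac\lambda N\sum_i\Big(2v_i\cdot(b_i-b_i')+|\Sigma_i-\Sigma_i'|^2\Big)\le\frac{K\lambda}N\sum_i|v_i|^2+\frac K\lambda .
\end{equation}
\end{lemma}

\begin{proof}
$(i)$ Suppose first that, for some $\delta\le1/8$, we have $|v_i|\le\delta$ for all $i$ and $d(x_i,x_j)\ge4\delta$ for $i\ne j$. Take $r\le\delta/4$, and denote with primes the functions attached to $\yb$. Fix symmetric matrices with $\mathrm{diag}(M_i,-M_i')\le J$ and $\mathrm{diag}(P,-P')\le J$, and let
\[
Q:=2v\cdot e+\sum_iM_i:(s_i-e_ie_i^\top)+e\cdot Pe,\qquad
Q':=2v\cdot e'+\sum_iM'_i:(s'_i-e'_ie_i'^\top)+e'\cdot P'e' .
\]
We shall correct these functions so that (G4) applies. The constants $C$ below do not depend on $r$.

Let $\pi$ be an optimal coupling of arbitrary $\mu,\nu\in\Pc$. Unprimed functions are evaluated at $\mu$, and primed ones at $\nu$. Let $\pi_i:=N\chi_i(x)\chi_i'(y)\pi$, with mass $\tilde p_i$, and let $\vartheta:=1-\frac1N\sum_i\tilde p_i$. Then $p_i\ge\tilde p_i$ and $\sum_i(p_i-\tilde p_i)\le N\vartheta$, and likewise for $p_i'$. Replacing $e_i,s_i,e_i',s_i'$ by the corresponding moments $\tilde e_i,\tilde s_i,\tilde e'_i,\tilde s_i'$ of $\pi_i$ thus changes them by at most $Cr\vartheta$. Moreover,
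\[
\int(\xi-\tilde e_i)(\xi-\tilde e_i)^\top\dd\pi_i=\tilde s_i-\tilde e_i\tilde e_i^\top+(\tilde p_i-1)\tilde e_i\tilde e_i^\top .
\]
Apply the constraint on $(M_i,M_i')$ to the centred variables, and the constraint on $(P,P')$ to $(\tilde e,\tilde e')$. This gives
\begin{align*}
Q-Q'&\le\sum_i\int\big(|v_i+\xi-\xi'|^2-|v_i|^2\big)\dd\pi_i+Cr\vartheta+C\sum_i|p_i-1|\big(|e_i|^2+|e_i'|^2\big)\\
&\le\sum_i\int d^2\,\dd\pi_i-\sum_i|v_i|^2p_i+(N\delta^2+Cr)\vartheta+C\sum_i(p_i-1)^2+|e|^4+|e'|^4 .
\end{align*}
Let $o:=1-\frac1N\sum_ip_i$, and define $o'$ similarly. We have $\sum_{i\ne j}\int\chi_i\chi_j'\dd\pi\ge\vartheta-o-o'$, and $d\ge2\delta$ on the support of these integrands. Hence
\[
\sum_i\int d^2\,\dd\pi_i\le N\Wc_2^2(\mu,\nu)-4N\delta^2(\vartheta-o-o').
\]
Choose $r$ with $Cr\le3N\delta^2$. The cylinder functions
\[
F:=Q+\sum_i|v_i|^2p_i-C\sum_i(p_i-1)^2-|e|^4-4N\delta^2o,\qquad G:=Q'+|e'|^4+4N\delta^2o'
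\]
then satisfy $F(\mu)-G(\nu)\le N\Wc_2^2(\mu,\nu)$ on $\Pc^2$. Equality holds at $(\mu_\xb,\mu_\yb)$, where the left side is $\sum_i|v_i|^2$. The correction terms are annihilated by $\Lc^m$ and $\Lc^{m'}$.

$(ii)$ Apply (G4) to $\lambda F/N$ and $\lambda G/N$, and Lemma \ref{lem:emp} at $\yb$. We obtain $m'=m_{\yb,\ub'}$ such that
\[
L(m)-L(m')+\frac\lambda N\Big(2v\cdot(b-b')+\sum_i(M_i:a_i-M_i':a_i')+P:c-P':c'\Big)\le\frac{K\lambda}N|v|^2+\frac K\lambda .
\]
Here $m'$ depends on the matrices, which range over a convex set and enter affinely. The function $-L(m')$ is convex and lower semi--continuous in $(b',a',c')$. It is superlinear, because by \eqref{eq:coord} it dominates every linear form up to a constant. The left side therefore has compact sublevel sets in $(b',a',c')$, and the minimax theorem provides one triple which works for all the matrices. Taking the supremum over them, and choosing optimal square roots in \eqref{eq:bures}, we obtain \eqref{eq:structure}.

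$(iii)$ In general, divide the segment into $k$ equal pieces, short enough for $(i)$ to apply to each. Use \eqref{eq:structure} on the successive pieces, with $k\lambda$ in place of $\lambda$, and add up. The reward and drift terms telescope, and $k\sum_{j<k}|\Sigma^j_i-\Sigma_i^{j+1}|^2\ge|\Sigma_i^0-\Sigma_i^k|^2$. The right sides add up to that of \eqref{eq:structure}.
\end{proof}

We call $\xb$ \emph{generic} if, for $i\ne j$, no point of $x_i-x_j+\Z^n$ is a real multiple of an element of $\Z^n$. Since $n\ge2$, countable unions of lines are negligible. Thus almost every $\xb$ is generic. Moreover, for any separated $\xb$, the segment $[\xb,\yb]$ consists of separated points for almost every $\yb$.

\begin{lemma}\label{lem:coercive}
There is a finite sequence $\omega(k)\searrow0$, independent of $N$, such that every $m=m_{\xb,\ub}$ with $\xb$ generic and $\ub\in U_N$ satisfies
\begin{equation}\label{eq:UI}
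\langle m,(z-k)^+\rangle\le\omega(k)\,\ell(m),\qquad k=0,1,2,\dots
\end{equation}
\end{lemma}

\begin{proof}
We may assume $L(m)>-\infty$. Choose the representative of each $x_i$ so that each of its coordinates has modulus in $[1,2]$ and the sign of the same coordinate of $b_i$. Then $x_i\cdot b_i\ge|b_i|$ and $|x_i|\le2\sqrt n$.

Fix $\lambda\ge1$, and put $r:=1/(16\lambda)$ and $s:=r/(4\sqrt n)$. Take $\chi\in C^\infty(\T)$ equal to $|y|^2$ for $|y|\le r$, and supported in the open ball $O$ of radius $2r$ around $0$. Let $\Phi:=\lambda\frac{1-s}s\langle\cdot,\chi\rangle$.

$(i)$ As $\xb$ is generic, Lemma \ref{lem:segment} applies with $\yb=s\xb$. Then $v_i=(1-s)x_i=\frac{1-s}sy_i$. Using $|\Sigma-\Sigma'|^2\ge\frac12|\Sigma|^2-|\Sigma'|^2$, we obtain
\begin{equation}\label{eq:L1}
\frac\lambda2\langle m,z\rangle+L(m)\le\Lc^{m'}\Phi+L(m')+4nK\lambda+K\le\max_\Pc\Ac\Phi+4nK\lambda+K=:\overline C_\lambda .
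\end{equation}

$(ii)$ By locality, $\Ac(2\Phi)(\nu)=\Ac0(\nu)$ when $\nu(O)=0$. By continuity and compactness, there is $\theta\in(0,1/\lambda]$ such that $\Ac(2\Phi)(\nu)\le K_0+1$ when $\nu(O)\le\theta$. Let $I$ be a set of at most $\theta N$ indices.

For $i\notin I$, take $y_i$ outside $O$ with $|v_i|\le4r$. For $i\in I$, take $y_i$ so close to $sx_i$ that $|y_i|<r$, and that $v_i$ is within $4r$ of both $(1-s)x_i$ and $\frac{1-s}sy_i$. There is an open set of such $\yb$, so we can choose one which is generic and to which Lemma \ref{lem:segment} applies. Since $8\lambda r=1/2$, the computation of $(i)$ now gives
\[
\frac\lambda{2N}\sum_{i\in I}z(u_i)\le L(m')-L(m)+\Lc^{m'}\Phi+\frac12\langle m,z\rangle+\frac12\langle m',z\rangle+K(9n+2).
\]
We have $2\Lc^{m'}\Phi\le K_0+1-L(m')$, because $\mu_\yb(O)\le\theta$. By \eqref{eq:L1}, $\langle m',z\rangle\le\overline C_2-L(m')$, and likewise for $m$. The terms $L(m')$ cancel, and
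\[
\frac\lambda N\sum_{i\in I}z(u_i)\le C\ell(m),
\]
with $C\ge1$ independent of $\lambda$ and $N$.

$(iii)$ Let $k\ge\overline C_{4\lambda}/(\lambda\theta)$. If $m(z>k)\le\theta$, then $(ii)$ gives $\lambda\langle m,(z-k)^+\rangle\le C\ell(m)$. Otherwise $\langle m,z\rangle\ge k\theta$, and \eqref{eq:L1} gives $\lambda\langle m,z\rangle\le\overline C_{4\lambda}-\lambda k\theta-L(m)\le\ell(m)$. The best constant $\omega(k)$ in \eqref{eq:UI} is thus at most $C/\lambda$ for all large $k$. It is finite for every $k$ by \eqref{eq:L1}.
\end{proof}

Let $\Mc_0$ be the Borel set of $m\in\Mc$ which satisfy $\ell(m)<\infty$ and \eqref{eq:UI}, and let $\Mc_0(\mu):=\Mc_0\cap\Mc(\mu)$. For every $R$, there is $C_R$ such that
\begin{equation}\label{eq:absorb}
R\,\langle m,z\rangle\le C_R+\tfrac12\ell(m),\qquad m\in\Mc_0 .
\end{equation}

\subsubsection{Arbitrary measures}

We call a random vector $(X,V)$ in $\T\times\R^n$ \emph{admissible} if $|V|\le2\sqrt n$, and if the conditional law of $V$ given $X=x$ has a version $\kappa(x,\cdot)$ which is weakly continuous on $\T$ and carried by the same ball.

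\begin{proposition}\label{prop:coupling}
Let $F\in\Dc$, $\lambda\ge1$, and let $(X,V)$ be admissible, with $\Law(X)=\mu$. There are a Borel function $\alpha$ of $X$ and a Borel function $\alpha'$ of $(X,V)$ such that $m:=\Law(X,\alpha)$ and $m':=\Law(X-V,\alpha')$ satisfy
\begin{gather}
m\in\Mc_0,\qquad\Ac F(\mu)=\Lc^mF+L(m),\qquad\langle m',(z-k)^+\rangle\le C_\lambda\,\omega(k)\,\ell(m)\ \text{ for all }k,\label{eq:c1}\\
L(m)-L(m')+\lambda\E\big[2V\cdot(b-b')+|\Sigma-\Sigma'|^2\big]\le K\lambda\E|V|^2+K/\lambda .\label{eq:c2}
\end{gather}
The constant $C_\lambda$ depends only on $\Ac$ and on an upper bound for $\lambda$.
\end{proposition}

\begin{proof}
$(i)$ Choose generic $\xb\in(\R^n)^N$ with $\mu_\xb\to\mu$ as $N\to\infty$, and let $m_N=m_{\xb,\ub}$ be given by Lemma \ref{lem:emp}. Testing \eqref{eq:legendre} with $2F$ shows that
\begin{equation}\label{eq:maximiser}
L(\tilde m)\ge2\Ac F(\nu)-\Ac(2F)(\nu)\quad\text{whenever }\tilde m\in\Mc(\nu)\text{ and }\Ac F(\nu)=\Lc^{\tilde m}F+L(\tilde m).
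\end{equation}
So $\ell(m_N)$ is bounded, and $z$ is uniformly integrable under the $m_N$.

Only now do we draw the $v_i$, independently and with laws $\kappa(x_i,\cdot)$. For $g$ continuous, let $g^\circ(x,v):=g(x,v)-\int g(x,v')\kappa(x,\dd v')$. Truncation and a variance computation give
\begin{equation}\label{eq:lln}
\frac1N\sum_ig^\circ(x_i,v_i)\,\big(1,\,b_i,\,\Sigma_i\Sigma_i^\top,\,\gamma_i\big)\longrightarrow0
\end{equation}
in probability. By separability, along a subsequence we may fix realisations for which \eqref{eq:lln} holds for all $g$. After moving each $v_i$ by at most $1/N$, the configuration $\yb:=\xb-v$ is generic and Lemma \ref{lem:segment} applies. It gives $m_N'=m_{\yb,\ub'}\in\Mc_0$. By \eqref{eq:structure} and \eqref{eq:absorb}, $\ell(m_N')\le C_\lambda\ell(m_N)$. Hence $z$ is also uniformly integrable under the $m_N'$.

$(ii)$ Let $i$ be a uniform random index, and set
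\[
Y_N:=(x_i,v_i),\qquad\beta_N:=\binom{b_i}{b_i'},\qquad\Gamma_N:=\binom{\gamma_i}{\gamma_i'},\qquad A_N:=\binom{\Sigma_i}{\Sigma_i'}\binom{\Sigma_i}{\Sigma_i'}^{\!\top}.
\]
Along a subsequence, $(Y_N,\beta_N,A_N)$ converges in law to some $(Y,\beta^0,A^0)$, where we may take $Y=(X,V)$. Let $\beta:=\E[\beta^0|Y]$ and $A:=\E[A^0|Y]$.

For a continuous $\R^{2n}$--valued map $h$ on the compact set where the $Y_N$ live, consider $|\E[\Gamma_N^\top h(Y_N)]|^2$. These quadratic forms are uniformly bounded. Along a further subsequence they converge for every $h$, and the limit can be written $|\mathsf Th|^2$, with $\mathsf T$ linear and $\ell^2$--valued. For continuous $w>0$, we have $|\Gamma_N^\top h|\le\frac12(w\,h\cdot A_Nh+1/w)$. Letting $N\to\infty$, and then optimising over $w$, gives
\[
|\mathsf Th|\le\E\big[(h(Y)\cdot Ah(Y))^{1/2}\big].
\]
By the Radon--Nikodym property of $\ell^2$, there is a function $\Gamma$ of $Y$ with $\mathsf Th=\E[\Gamma^\top h(Y)]$ and $\Gamma\Gamma^\top\le A$. The excess $A-\Gamma\Gamma^\top$ will be private noise, like the diagonal term in the Dovbysh--Sudakov representation \cite{DS}.

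$(iii)$ Let $b,b'$ and $\gamma,\gamma'$ be the blocks of $\beta$ and $\Gamma$, and let $a,a'$ be the diagonal blocks of $A-\Gamma\Gamma^\top$. By \eqref{eq:lln}, the variables $b$, $\gamma$ and $a+\gamma\gamma^\top$ are orthogonal to every $g^\circ(Y)$. They are therefore functions of $X$. Put $\sigma:=a^{1/2}$, and select measurably $\sigma'$ with $\sigma'\sigma'^\top=a'$ and $|\sigma-\sigma'|^2=\mathfrak b(a,a')$. Then $|\Sigma-\Sigma'|^2\le J:A$.

By \eqref{eq:Lm}, $\Lc^{m_N}G\to\Lc^mG$ and $\Lc^{m'_N}G\to\Lc^{m'}G$ for all $G\in\Dc$. Consequently $\limsup L(m_N')\le L(m')$, and
\[
\lim L(m_N)=\Ac F(\mu)-\Lc^mF\ge L(m)\ge\limsup L(m_N).
\]
Now \eqref{eq:structure} passes to the limit and yields \eqref{eq:c2}. The bounds in \eqref{eq:c1} follow from \eqref{eq:UI} and Jensen's inequality, since $z(\alpha)$ and $z(\alpha')$ are convex functions of $(\beta,A)$.
\end{proof}

Taking $V=0$ proves Theorem \ref{thm:generation}$(i)$, with a maximiser in $\Mc_0$. Taking also $F=0$ shows that each $\Mc_0(\mu)$ contains an element with $L\ge-K_0$.

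\subsection{Technical lemmata}

\subsubsection{An entropic transport cost}

For $\eps\in(0,1]$, and with $H$ the relative entropy, let
\[
c_\eps(x,y):=-\eps\log\sum_{k\in\Z^n}e^{-|x-y+k|^2/\eps},\qquad
\Ec(\mu,\nu):=\min_\pi\big\{\langle\pi,c_\eps\rangle+\eps H(\pi|\mu\otimes\nu)\big\},
\]
the minimum being over couplings. Let $Z$ be a random vector with $|Z|\le\sqrt n$, whose density $\rho$ is smooth and has a positive periodisation. The number $\bar\rho:=\E|Z|$ can be made arbitrarily small. We set
\[
D(\mu,\nu):=\Ec(\mu*\rho,\nu).
\]
By Lemma \ref{lem:sinkhorn}, $D$ is smooth for negative Sobolev norms, and $D\to\Wc_2^2$ uniformly as $\eps,\bar\rho\to0$.

With $m\in\Mc$ we associate the distributions $\beta^m$ and $\tau_k^m$ given by
\[
\langle\beta^m,\phi\rangle:=\E\big[b\cdot\nabla\phi(X)+\tfrac12\Sigma\Sigma^\top:\nabla^2\phi(X)\big],\qquad\langle\tau_k^m,\phi\rangle:=\E\big[\gamma^k\cdot\nabla\phi(X)\big].
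\]
For $m\in\Mc(\mu)$ and $m'\in\Mc(\nu)$, the generator of the pair driven by the same common noise is
\[
\Lc^{m,m'}D:=D'(\mu,\nu)\big[(\beta^m,\beta^{m'})\big]+\frac12\sum_kD''(\mu,\nu)\big[(\tau^m_k,\tau_k^{m'}),(\tau^m_k,\tau_k^{m'})\big].
\]
We write $0$ in place of $m$ or $m'$ when the action is null.

\begin{lemma}\label{lem:lyap}
Let $\mu,\nu\in\Pc$. There are a number $\varsigma\ge0$ and an admissible $(X,V)$, with $\Law(X)=\mu$ and $\Law(X-V)=\nu$, such that the following hold with $C=C(n)$.
\begin{itemize}
\item[$(i)$] $\E|V|^2\le D(\mu,\nu)+C(\eps+\bar\rho)$.
\item[$(ii)$] $\Lc^{m,0}D\le C\langle m,z\rangle$ and $\Lc^{0,m'}D\le C\langle m',z\rangle$, for all $m\in\Mc(\mu)$ and $m'\in\Mc(\nu)$. If the action under $m'$ is $(0,I,0)$, then $\Lc^{0,m'}D\le n-2\varsigma^2/\eps$.
\item[$(iii)$] Let $\alpha$ be a function of $X$ and $\alpha'$ a function of $(X,V)$, with $\E[z(\alpha)+z(\alpha')]\le M$. Then $m=\Law(X,\alpha)$ and $m'=\Law(X-V,\alpha')$ satisfy, for all $k\ge0$,
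\[
\Lc^{m,m'}D\le\E\big[2V\cdot(b-b')+|\Sigma-\Sigma'|^2\big]+C_{\rho,M}(\varsigma+\eps)+Ck(\bar\rho+\varsigma+\eps)+C\langle m+m',(z-k)^+\rangle .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The coupling.} Let $\tilde\mu:=\mu*\rho$. It has a smooth density, and the derivatives of its logarithm are bounded in terms of $\rho$. Let $\pi$, $\phi$ and $\psi$ be the optimal plan and the potentials for $\Ec(\tilde\mu,\nu)$, as in the appendix. Take $X$ with law $\mu$ and independent of $Z$, and put $\widetilde X:=X+Z$. Given $(X,Z)$, draw $Y$ with law $\pi(\dd y|\widetilde X)$. Then draw a representative $\Delta\in\R^n$ of $\widetilde X-Y$, with probability proportional to $e^{-|\Delta|^2/\eps}$.

Let $\Delta^0:=\Delta$ if $|\Delta|\le\sqrt n$, and let $\Delta^0$ be the representative in $[-\frac12,\frac12)^n$ otherwise. We define $V:=\Delta^0-Z$, so that $X-V=Y$ in $\T$. The conditional law of $V$ given $X=x$ is continuous in $x$, because $\rho$ is. Comparing the Gaussian sums with their largest term gives
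\[
|c_\eps-d^2|\le C\eps,\qquad\E\big[|\Delta|^2\,\big|\,\widetilde X,Y\big]\le d^2(\widetilde X,Y)+C\eps,\qquad\E\big[|\Delta-\Delta^0|^2\,\big|\,\widetilde X,Y\big]\le C\eps^2 .
\]
This proves $(i)$.

\emph{A general bound.} Put $\xi:=\Delta-\E[\Delta|\widetilde X]$, $\zeta:=\Delta-\E[\Delta|Y]$ and $\varsigma^2:=\E|\zeta|^2$. Differentiating \eqref{eq:schrodinger} gives
\[
\nabla\phi=2\E[\Delta|\widetilde X],\quad\nabla\psi=-2\E[\Delta|Y],\quad
\nabla^2\phi=2I-\frac4\eps\E[\xi\xi^\top|\widetilde X],\quad\nabla^2\psi=2I-\frac4\eps\E[\zeta\zeta^\top|Y].
\]
Given $(X,\alpha)$ with law $m$ and independent of $Z$, define the following functions of $\widetilde X$:
\[
\tilde b:=\E[b|\widetilde X],\qquad\tilde\gamma:=\E[\gamma|\widetilde X],\qquad\tilde a:=\E[\Sigma\Sigma^\top|\widetilde X]-\tilde\gamma\tilde\gamma^\top\ge0 .
\]
Define functions $\bar b,\bar\gamma,\bar a$ of $Y$ in the same way, by conditioning $m'$ on the position.

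For each $k$, push $\pi$ forward by $(x+t\tilde\gamma^k(x),\,y+t\bar\gamma^k(y))$. This does not increase the mutual information, and $c_\eps$ is a function of $x-y$ with Hessian at most $2I$. We get an upper bound for $\Ec$ along the resulting pair of curves, which is exact at $t=0$. Comparing second derivatives there yields
\[
\E\big[\tilde\gamma^k\cdot\nabla^2\phi\,\tilde\gamma^k+\bar\gamma^k\cdot\nabla^2\psi\,\bar\gamma^k\big]+D''\big[(\tau^m_k,\tau_k^{m'}),(\tau^m_k,\tau_k^{m'})\big]\le2\E|\tilde\gamma^k-\bar\gamma^k|^2 .
\]
Since $\Ec'=(\phi,\psi)$, it follows that
\begin{equation}\label{eq:general}
\Lc^{m,m'}D\le2\E\big[\Delta\cdot(\tilde b-\bar b)\big]+\E\big[\Tr\tilde a+\Tr\bar a+|\tilde\gamma-\bar\gamma|^2\big]-\frac2\eps\E\big[\xi\cdot\tilde a\xi+\zeta\cdot\bar a\zeta\big].
\end{equation}
This proves $(ii)$.

\emph{The drift in $(iii)$.} The variables $X$ and $(Y,\Delta)$ are conditionally independent given $\widetilde X$. With $\zeta^0:=\Delta^0-\E[\Delta^0|Y]$, we thus have
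\[
\E\big[\Delta^0\cdot(\tilde b-\bar b)\big]=\E\big[V\cdot(b-b')\big]+\E\big[Z\cdot(b-b')\big]+\E\big[\zeta^0\cdot b'\big].
\]
Replacing $\Delta^0$ by $\Delta$ on the left costs at most $CM\eps$. The variables $Z$ and $\zeta^0$ are bounded, and $\E|\zeta^0|\le\varsigma+C\eps$. Writing $|b|\le k+(z(\alpha)-k)^+$, and similarly for $b'$, produces the last two error terms in $(iii)$.

\emph{The noise in $(iii)$.} The fields $\tilde\gamma$ and $\tilde a$ are bounded in $C^2$ by $C_{\rho,M}$. Hence $\tilde\sigma:=\tilde a^{1/2}$ and $\widetilde\Sigma:=(\tilde\sigma,\tilde\gamma)$ are $C_{\rho,M}$--Lipschitz \cite[Theorem 5.2.3]{SV}. Let $\hat\gamma:=\E[\gamma'|\widetilde X,Y]$. The matrix
\[
\E\bigg[\binom\Sigma{\Sigma'}\binom\Sigma{\Sigma'}^{\!\top}\bigg|\,\widetilde X,Y\bigg]-\binom{\tilde\gamma}{\hat\gamma}\binom{\tilde\gamma}{\hat\gamma}^{\!\top}
\]
is positive semi--definite, and its first diagonal block is $\tilde a$. By \eqref{eq:bures}, there is a function $\hat\sigma$ of $(\widetilde X,Y)$ such that $\widehat\Sigma:=(\hat\sigma,\hat\gamma)$ satisfies
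\[
\widehat\Sigma\widehat\Sigma^\top=\E[\Sigma'\Sigma'^\top|\widetilde X,Y],\qquad\E|\widetilde\Sigma-\widehat\Sigma|^2\le\E|\Sigma-\Sigma'|^2 .
\]
Let $\overline\Sigma=(\bar\sigma,\bar\gamma):=\E[\widehat\Sigma|Y]$. Then $\bar a\ge\bar\sigma\bar\sigma^\top$, so that $\xi\cdot\tilde a\xi+\zeta\cdot\bar a\zeta\ge2\xi\cdot\tilde\sigma\bar\sigma^\top\zeta$.

Given $Y=y$, the vector $\Delta$ has the density $\tilde\mu(y+\delta)\exp((\phi(y+\delta)+\psi(y)-|\delta|^2)/\eps)$ on $\R^n$. Its logarithmic gradient is $\nabla\log\tilde\mu-2\xi/\eps$. We integrate by parts in $\delta$, as in the Cram\'er--Rao inequality, which Chewi and Pooladian \cite{CP} applied to entropic potentials. This gives
\[
\frac2\eps\E\big[\xi\cdot\tilde\sigma\bar\sigma^\top\zeta\big]=\E\big[\mathrm{div}_\delta(\tilde\sigma\bar\sigma^\top\zeta)+\nabla\log\tilde\mu\cdot\tilde\sigma\bar\sigma^\top\zeta\big]\ge\E[\tilde\sigma:\bar\sigma]-C_{\rho,M}\,\varsigma .
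\]
The last two terms of \eqref{eq:general} are therefore at most $C_{\rho,M}\,\varsigma$ plus
\[
\E\big[|\widetilde\Sigma|^2+|\widehat\Sigma|^2-2\widetilde\Sigma:\overline\Sigma\big]=\E|\widetilde\Sigma-\widehat\Sigma|^2+2\E\big[\widetilde\Sigma(\widetilde X):(\widehat\Sigma-\overline\Sigma)\big].
\]
Since $\widetilde X-\zeta$ is a function of $Y$, we may replace $\widetilde\Sigma(\widetilde X)$ by $\widetilde\Sigma(\widetilde X)-\widetilde\Sigma(\widetilde X-\zeta)$ in the last expectation. It is thus at most $C_{\rho,M}\,\varsigma$.
\end{proof}

\subsubsection{A comparison lemma}

A bounded upper semi--continuous function $\us$ on $[0,T]\times\Pc$ is a \emph{subsolution} if $g'(t)\le\Ac F(\mu)$ whenever $g\in C^1$, $F\in\Dc$, and $\us-g-F$ is maximal at $(t,\mu)$ with $0<t<T$. For $\eta\ge0$, a bounded lower semi--continuous $\ws$ is an \emph{$\eta$--supersolution} if $g'(t)\ge(\Ac+\eta\Bc)F(\mu)$ at such minima of $\ws-g-F$.

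We use three simple observations. First, the inequalities also hold at local extrema. Indeed, we can add to $g$ and $F$ functions which vanish near $t$ and $\mu$, and use locality. Second, by convexity, $\Ac F(\mu)$ is jointly continuous in $(F,\mu)$ when $F$ ranges over a finite--dimensional subspace of $\Dc$.

Third, suppose that one of the inequalities fails at $(t_0,\mu_0)$. Let $\Pi\mu$ be the vector of real Fourier coefficients of $\mu$ up to a large order, and put
\begin{equation}\label{eq:q}
q(t,\mu):=(t-t_0)^2+|\Pi\mu-\Pi\mu_0|^2 .
\end{equation}
Then, for small $r,\theta>0$, the inequality fails for $g+F\pm\theta q$ on all of $\{q\le r\}\subset(0,T)\times\Pc$.

\begin{lemma}\label{lem:comparison}
Let $\eta\in(0,1]$ and $\lambda\ge1$. Let $\us$ be a subsolution and $\ws$ an $\eta$--supersolution, with $\us(0,\mu)-\ws(0,\nu)\le\lambda\Wc_2^2(\mu,\nu)$ on $\Pc^2$. Then, for $t<T$,
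\[
\us(t,\mu)-\ws(t,\nu)\le\lambda e^{Kt}\Wc_2^2(\mu,\nu)+c\,t,\qquad\text{where }c:=K/\lambda+n\eta\lambda e^{KT}.
\]
\end{lemma}

\begin{proof}
Write $\lambda_t:=\lambda e^{Kt}$. If the claim fails, then for some $\theta>0$ the function
\begin{equation}\label{eq:double}
\us(t,\mu)-\ws(t,\nu)-\lambda_t\Wc_2^2(\mu,\nu)-ct-\theta/(T-t)
\end{equation}
has a positive maximum, while it is negative at $t=0$. The constants $C$ below do not depend on $\eps$ or $\rho$.

$(i)$ \emph{Reduction to finite dimension.} Let $D_j$ be $D$ composed, in both arguments, with the $j$th Fej\'er mean. It is a smooth function of $(\Pi\mu,\Pi\nu)$, for a suitable $\Pi$. For $s>n/2+2$, we have $\|\beta^m\|_{H^{-s}}+\sum_k\|\tau_k^m\|^2_{H^{-s}}\le C\langle m,z\rangle$. Fej\'er means converge to the identity in operator norm from $H^{-s}$ to $H^{-s-1}$. By Lemma \ref{lem:sinkhorn}, we can thus fix $j=j(\eps,\rho)$ such that, for all $m$ and $m'$,
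\[
|D_j-D|\le\eps,\qquad|\Lc^{m,m'}(D_j-D)|\le\eps\langle m+m',z\rangle .
\]
Replace $\Wc_2^2$ by $D_j$ in \eqref{eq:double}. For small $\eps$ and $\bar\rho$, the maximum is attained at some time $t\in(0,T)$.

We apply the parabolic theorem of sums \cite[Theorem 8.3]{CIL} to the semi--continuous functions
\[
(t,y)\mapsto\max_{\Pi\mu=y}\us(t,\mu),\qquad(t,y)\mapsto\min_{\Pi\nu=y}\ws(t,\nu),
\]
where $y$ lies in the compact finite--dimensional set $\Pi\Pc$. After an arbitrarily small change of its Hessian, a parabolic jet of either function gives a test function $g+F$ for $\us$ or $\ws$, with $F$ quadratic in $\Pi\mu$. The sub-- and supersolution inequalities then supply the bound on time derivatives required by that theorem. They pass to limits of jets by compactness of $\Pc$ and joint continuity. We obtain $\mu,\nu\in\Pc$ and $F,G\in\Dc$ such that
\begin{gather}
K\lambda_tD_j(\mu,\nu)+c+\theta/T^2\le\Ac F(\mu)-\Ac G(\nu)-\eta\Bc G(\nu),\label{eq:visc}\\
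\Lc^mF-\Lc^{m'}G\le\lambda_t\Lc^{m,m'}D+C\eps\langle m+m',z\rangle,\qquad m\in\Mc(\mu),\ m'\in\Mc(\nu).\label{eq:ishii}
\end{gather}
Here \eqref{eq:ishii} comes from the matrix inequality of the theorem, taken with a small parameter and tested on the vectors $(\Pi\tau_k^m,\Pi\tau_k^{m'})$.

$(ii)$ \emph{A priori bounds.} Take $(X,V)$ and $\varsigma$ from Lemma \ref{lem:lyap}. Take $m$ and $m'$ from Proposition \ref{prop:coupling}, for $F$ and $\lambda_t$. Let also $m_0\in\Mc_0(\nu)$ satisfy $L(m_0)\ge-K_0$. We use \eqref{eq:ishii} with one null action, Lemma \ref{lem:lyap}$(ii)$ and \eqref{eq:absorb}, and find
\begin{gather*}
\Ac F(\mu)\le C\langle m,z\rangle+L(m)\le C-\tfrac12\ell(m),\qquad\Ac G(\nu)\ge\Lc^{m_0}G-K_0\ge-C,\\
-\Bc G(\nu)\le\lambda_t(n-2\varsigma^2/\eps)+C\eps .
\end{gather*}
The left side of \eqref{eq:visc} is bounded below. Hence $\ell(m)\le C$ and, since $\eta>0$, also $\varsigma^2\le C\eps$. By \eqref{eq:c1}, $\langle m+m',(z-k)^+\rangle\le C\omega(k)$ for all $k\ge0$.

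$(iii)$ \emph{Conclusion.} We have $\Ac F(\mu)-\Ac G(\nu)\le\Lc^mF-\Lc^{m'}G+L(m)-L(m')$. By \eqref{eq:ishii}, Lemma \ref{lem:lyap} and \eqref{eq:c2}, for every $k\ge1$ this is at most
\[
K\lambda_tD(\mu,\nu)+K/\lambda+C_\rho\sqrt\eps+Ck(\bar\rho+\sqrt\eps)+C\omega(k).
\]
Inserting this bound and the bound on $\Bc G$ into \eqref{eq:visc} gives
\[
\theta/T^2\le C_\rho\sqrt\eps+Ck(\bar\rho+\sqrt\eps)+C\omega(k).
\]
Letting $\eps\to0$, then $\bar\rho\to0$, and then $k\to\infty$, we reach a contradiction.
\end{proof}

\subsubsection{Construction of controls and of classical supersolutions}

Fix $f\in C(\Pc)$ and $\eta,h\in(0,1]$. For $(X,\alpha)$ with law $m\in\Mc_0(\nu)$, and independent Brownian motions $W,W',B$, let
\begin{equation}\label{eq:euler}
X_s:=X+sb+\sigma W_s+\gamma B_s+\sqrt\eta\,W'_s,\qquad\nu^m_s:=\Law(X_s|B),\qquad s\le h .
\end{equation}
Define $\ws_h(0,\cdot):=f$ and, for $t\in h\N$,
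\[
\ws_h(t+h,\nu):=\sup_{m\in\Mc_0(\nu)}\big\{hL(m)+\E[\ws_h(t,\nu_h^m)]\big\}.
\]
This is a finite--horizon Borel decision model with rewards bounded above. By \cite[Propositions 8.2 and 8.3]{BS}, $\ws_h$ is upper semi--analytic, it is the value of the model, and there are nearly optimal universally measurable Markov policies. Moreover $|\ws_h(t,\cdot)|\le\max|f|+K_0t$. Following Barles and Souganidis \cite{BaS}, we set
\[
\ws^{\eta,f}(t,\nu):=\liminf_{h\to0,\ t'\to t,\ \nu'\to\nu}\ws_h(t',\nu').
\]

\begin{lemma}\label{lem:scheme}
The function $\ws^{\eta,f}$ is an $\eta$--supersolution on every $[0,T]$, and $\ws^{\eta,f}(0,\cdot)\ge f$.
\end{lemma}

\begin{proof}
Let $F\in\Dc$. The drift of $F(\nu_s^m)$ is $\mathsf d_s:=\Lc^{m_s}F+\eta\Bc F(\nu_s^m)$, where $m_s:=\Law(X_s,\alpha|B)$. The variable $\delta_s:=d(X_s,X)$ satisfies $\E[\delta_s|\alpha]\le C(1\wedge\sqrt{h(1+z)})$. By \eqref{eq:Lm},
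\begin{align}
\E\big|\mathsf d_s-\Lc^mF-\eta\Bc F(\nu)\big|&\le C_F\big(\E[(1+z)\delta_s]+\E[1+z]\,\E[\delta_s]\big)\nonumber\\
&\le C_F\,\E\big[(1+z)\big(1\wedge\sqrt{h(1+z)}\big)\big]\le C_F\,\varpi(h)\,\ell(m),\label{eq:consistency}
\end{align}
where $\varpi(h):=\inf_{k\ge1}\{k^{3/2}\sqrt h+\omega(k)\}$ tends to $0$ with $h$. The second inequality holds because non--decreasing functions of $z$ are positively correlated. The third follows by splitting at $z=2k$.

If $F\le f$, induction with actions satisfying $L\ge-K_0$ gives $\ws_h(t,\cdot)\ge F-C_Ft$. This proves the claim at time $0$.

Suppose that the supersolution inequality fails for $g+F$ at $(t_0,\mu_0)$, and let $\Psi:=g+F-\theta q$, with $q$ as in \eqref{eq:q}. Let $(t_h,\nu_h)$ minimise $\ws_h-\Psi$ up to $h^2$. Along a subsequence, these points converge to a minimiser of $\ws^{\eta,f}-\Psi$, which lies in $\{q=0\}$. Let $m_h\in\Mc_0(\nu_h)$ attain $\Ac\Psi(t_h,\cdot)(\nu_h)$. The recursion gives
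\[
\Psi(t_h,\nu_h)+h^2\ge hL(m_h)+\E\big[\Psi(t_h-h,(\nu_h)_h^{m_h})\big].
\]
By \eqref{eq:maximiser}, $\ell(m_h)$ is bounded. Dividing by $h$ and using \eqref{eq:consistency}, we find $\partial_t\Psi\ge(\Ac+\eta\Bc)\Psi$ at the limit point. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:closure}
For all $T>0$ and $\nu\in\Pc$, there is a weak control with initial law $\nu$ whose reward in \eqref{eq:value} is at least $w^*:=\limsup_{\eta\to0}\ws^{\eta,f}(T,\nu)$.
\end{lemma}

\begin{proof}
$(i)$ Choose $\eta_j,h_j\to0$, horizons $T_j\to T$, initial laws $\nu_j\to\nu$, and policies whose rewards converge to $w^*$. After $T_j$, continue with a universally measurable choice of actions satisfying $L\ge-K_0$. Let $m^j_s\in\Mc_0$ be the action in force at time $s$.

We realise the policy by a process $X^j$. At each grid time, draw $\alpha^j$ from the conditional law of $m^j$ given the current position, using a fresh uniform variable, and then follow \eqref{eq:euler}. The state of the decision model is $\mu^j_s:=\Law(X^j_s|B)$. The rewards are bounded below, so $\E\int_0^{T+1}\ell(m^j_s)\dd s$ is bounded. By \eqref{eq:UI}, the $z(\alpha^j)$ are uniformly integrable for $\dd s\otimes\dd\P$. In particular,
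\begin{equation}\label{eq:wstar}
w^*\le\liminf_j\E\bigg[\int_0^TL(m^j_s)\dd s+f(\mu_T^j)\bigg].
\end{equation}

$(ii)$ Let $A^j$ and $M^j$ be the drift and martingale parts of $X^j$, and let $\Xi^j:=(X^j,A^j,M^j,\langle M^j\rangle)$. As in \cite{CDL,DPT2}, we keep track of the conditional law of the whole path, $\widehat\mu^j:=\Law(\Xi^j|B)$. By uniform integrability and \cite[Theorem VI.4.13]{JS}, the $\Xi^j$ are tight, and hence so are the $\widehat\mu^j$. Let $(\Xi,\widehat\mu)$ be a limit in law, with $\Xi=(X,A,M,Q)$. Then $\widehat\mu=\Law(\Xi|\widehat\mu)$, and the conditional law of $X_0$ is $\nu$.

Let $\widehat\mu_s$ be the law under $\widehat\mu$ of the path stopped at $s$. Let $\G$ and $\F$ be the usual filtrations generated by $(\widehat\mu_s)$ and by $(\Xi_s,\widehat\mu_s)$. Since $\Law(\Xi_{s\wedge\cdot}|\Gc_T)=\widehat\mu_s$, every $\G$--martingale is an $\F$--martingale. By uniform integrability, $A$ and $Q$ are absolutely continuous, with integrable densities. Each $\widehat\mu^j_s$ depends only on $B$ up to time $s$. The local martingale property therefore passes to the limit \cite[Proposition IX.1.17]{JS}, and $M$ is a square--integrable $\F$--martingale with bracket $Q$. By Lemma \ref{lem:brownian}, $X=X_0+A+M$ is the state of a weak control.

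$(iii)$ It remains to bound the reward. As $\Mc$ is separable, the infimum in \eqref{eq:legendre} can be restricted to a sequence $(F_i)$, with $F_1=0$. Fix $k$, and a partition $(s_l)$ of $[0,T]$. Let $(\chi_i(s))_{i\le k}$ be a probability vector which, on $(s_l,s_{l+1}]$, is a fixed continuous function of $\widehat\mu_{s_l}$. Define $\chi^j$ in the same way from $\widehat\mu^j$. By \eqref{eq:legendre} and \eqref{eq:consistency},
\[
\E\int_0^TL(m_s^j)\dd s\le\sum_{i\le k}\E\int_0^T\chi^j_i(s)\big(\Ac F_i(\mu_s^j)\,\dd s-\dd F_i(\mu^j_s)\big)+o(1).
\]
The integral on the right is a bounded continuous function of $\widehat\mu^j$. Passing to the limit, and using \eqref{eq:wstar} and Remark \ref{rem:ito}, we get
\[
w^*\le\E\bigg[\int_0^T\sum_{i\le k}\chi_i(s)\big(\Ac F_i(\mu_s)-\Lc^{\mub_s}F_i\big)\dd s+f(\mu_T)\bigg].
\]
By density, this holds for all $\G$--predictable probability vectors $\chi$. The process $\mub$ is $\G$--predictable, so we can replace the sum by the minimum over $i\le k$. Let $k\to\infty$, and use monotone convergence.
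\end{proof}

The last lemma uses Perron's method with smooth supersolutions. The dual formula to which it leads goes back, in finite dimension, to Fleming and Vermes \cite{FV}.

\begin{lemma}\label{lem:perron}
The function $\us^T:=\inf\{\Phi:\Phi\in\Sc_T(f)\}$ is a subsolution on $[0,T]$. It satisfies $\us^T(0,\cdot)=f$, and $\Vc^L_tf\le\us^T(t,\cdot)$ for $t\le T$.
\end{lemma}

\begin{proof}
For $\Phi\in\Sc_T(f)$, we have $\Lc^m\Phi+L(m)\le\partial_t\Phi$. Applying Remark \ref{rem:ito} to $\Phi(t-s,\mu_s)$ gives $\Vc_t^Lf\le\Phi(t,\cdot)$. In particular, $\us^T$ is bounded below by Lemma \ref{lem:closure}. If $F\in\Dc$ and $F\ge f$, then $F+t\max\Ac F$ belongs to $\Sc_T(f)$. So $\us^T$ is bounded above and equals $f$ at time $0$. It is upper semi--continuous, as an infimum of continuous functions.

Let $\min_\delta(a,a'):=\frac12(a+a'-|a-a'|_\delta)$, where $|\cdot|_\delta$ is smooth, convex, and equal to $|\cdot|$ outside $(-\delta,\delta)$. Then $\min-\delta\le\min_\delta\le\min$. The function $\min_\delta$ is concave, with gradient $(p,1-p)$ for some $p\in[0,1]$. By \eqref{eq:Lm},
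\[
\Lc^m{\min}_\delta(\Phi_1,\Phi_2)\le p\,\Lc^m\Phi_1+(1-p)\Lc^m\Phi_2 .
\]
By Theorem \ref{thm:generation}$(i)$, this operation preserves the inequality $\partial_t\Phi\ge\Ac\Phi$. Hence finite minima of elements of $\Sc_T(f)$ are uniform limits of elements of $\Sc_T(f)$.

Suppose that $\us^T-g-F$ has maximum $0$ at $(t_0,\mu_0)$, and that the subsolution inequality fails there. With the notation of \eqref{eq:q}, $\Psi:=g+F+\theta q$ satisfies $\partial_t\Psi>\Ac\Psi$ on $\{q\le r\}$. Put $\delta:=\theta r/4$. On the compact set $\{q\ge r\}$, which contains $\{t=0\}$, we have $\us^T\le\Psi-4\delta$. By compactness and the previous paragraph, some $\Phi\in\Sc_T(f)$ satisfies $\Phi\le\Psi-3\delta$ on this set.

The function $\min_\delta(\Phi,\Psi-\delta)$ equals $\Phi$ near $\{q\ge r\}$, and satisfies the supersolution inequality on $\{q\le r\}$. It thus belongs to $\Sc_T(f)$. Its value at $(t_0,\mu_0)$ is at most $\us^T(t_0,\mu_0)-\delta$, which is impossible.
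\end{proof}

\subsection{Proof of the main results}

\subsubsection{Proof of Theorem \ref{thm:generation}$(ii)$ and $(iii)$}

Let $\us$ be a subsolution on $[0,T]$, and let $g\in C(\Pc)$ satisfy $\us(0,\mu)-g(\nu)\le\lambda\Wc_2^2(\mu,\nu)$. Compare $\us$ with $\ws^{\eta,g}$ by Lemmata \ref{lem:comparison} and \ref{lem:scheme}, and let $\eta\to0$. By Lemma \ref{lem:closure}, for $0<t<T$,
\begin{equation}\label{eq:key}
\us(t,\mu)-\lambda e^{Kt}\Wc_2^2(\mu,\nu)-Kt/\lambda\le\limsup_{\eta\to0}\ws^{\eta,g}(t,\nu)\le\Vc^L_tg(\nu).
\end{equation}
If we only know that $\us(0,\cdot)\le g$, we apply this to $\us-\eps_g(\lambda)$ with $\mu=\nu$, and let $\lambda\to\infty$. Thus
\begin{equation}\label{eq:key2}
\us(0,\cdot)\le g\quad\Longrightarrow\quad\us(t,\cdot)\le\limsup_{\eta\to0}\ws^{\eta,g}(t,\cdot)\le\Vc^L_tg .
\end{equation}
Together with Lemma \ref{lem:perron}, this gives
\[
\Vc^L_Tf\le\us^T(T,\cdot)\le\us^{T+1}(T,\cdot)\le\limsup_{\eta\to0}\ws^{\eta,f}(T,\cdot)\le\Vc_T^Lf .
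\]
The dual formula follows, and the control of Lemma \ref{lem:closure} is optimal. This proves $(ii)$. It also shows that $(t,\mu)\mapsto\Vc^L_tf(\mu)$ is a subsolution on every bounded interval.

Condition (S2) is clear from \eqref{eq:value}. Condition (S4) is \eqref{eq:key}, and the continuity of $\Vc_t^Lf$ follows from \eqref{eq:cont}.

For (S1), apply \eqref{eq:key2} to the subsolution $t\mapsto\Vc^L_{t+s}f$, which gives $\Vc^L_{t+s}f\le\Vc^L_t\Vc^L_sf$. Conversely, if $\Phi\in\Sc_{t+s}(f)$, then $\Phi(s+\cdot,\cdot)\in\Sc_t(\Vc^L_sf)$. The dual formula gives the reverse inequality.

Finally, let $F\in\Dc$ and $\delta>0$, and choose $G\in\Dc$ with $|G-\Ac F|\le\delta$. For small $t$, we have $|\Ac(F+tG)-\Ac F|\le\delta$. On a short time interval, $F+tG+2\delta t$ is then a classical supersolution, and $F+tG-2\delta t$ is a subsolution by (G2). By the dual formula and \eqref{eq:key2}, $|\Vc^L_tF-F-t\Ac F|\le3\delta t$ for small $t$. Hence (S3) holds, with generator $\Ac$. \qed

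\subsubsection{Proof of Theorem \ref{thm:converse}}

Let $S$ be a Bellman semigroup with generator $\Ac$, and let $f\in C(\Pc)$. By (S2), each $S_t$ is a contraction for the uniform norm. By (S1), (S3) and the density of $\Dc$, the function $\us(t,\mu):=S_tf(\mu)$ is continuous.

If $\us-g-F$ is maximal at $(t,\mu)$, then
\[
\us(t,\mu)=S_h\us(t-h,\cdot)(\mu)\le\us(t,\mu)+g(t-h)-g(t)+S_hF(\mu)-F(\mu).
\]
So $\us$ is a subsolution, and \eqref{eq:key2} gives $S_tf\le\Vc_t^Lf$.

For the reverse inequality, fix $\lambda\ge1$ and $T>0$, and define
\[
\ws(t,\mu):=\min_{\nu\in\Pc}\big\{S_tf(\nu)+\lambda e^{Kt}\Wc_2^2(\mu,\nu)\big\}+Kt/\lambda .
\]
Condition (S4) gives $S_h\ws(t,\cdot)\le\ws(t+h,\cdot)$. By the argument just used, $\ws$ is a $0$--supersolution.

Running the heat flow for a time $s$ increases $\Wc_2^2(\cdot,\nu)$ by at most $ns$. It thus increases $\ws(t,\cdot)$ by at most $ns\lambda e^{KT}$. Hence $\Bc F(\mu)\le n\lambda e^{KT}$ whenever $\ws(t,\cdot)-F$ is minimal at $\mu$. It follows that $\ws+n\eta\lambda e^{KT}t$ is an $\eta$--supersolution on $[0,T]$.

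At time $0$, we have $f(\mu)-\ws(0,\nu)\le\lambda\Wc_2^2(\mu,\nu)+2\eps_f(\lambda)$. Apply Lemma \ref{lem:comparison} with the subsolution $\Vc^L_tf-2\eps_f(\lambda)$. For $t<T$, we obtain
\[
\Vc^L_tf\le S_tf+2\eps_f(\lambda)+2t\big(K/\lambda+n\eta\lambda e^{KT}\big).
\]
Letting $\eta\to0$ and then $\lambda\to\infty$ proves that $S=\Vc^L$. Attainment was shown above. In particular, a Bellman semigroup is determined by its generator. With part $(iii)$, this gives the bijection in Theorem \ref{thm:generation}. \qed

\appendix
\section{Two auxiliary results}

We recall the following from entropic optimal transport; see \cite{Nutz}. Let $T_\nu\psi(x):=-\eps\log\langle\nu,e^{(\psi-c_\eps(x,\cdot))/\eps}\rangle$. For $\mu,\nu\in\Pc$, the system
\begin{equation}\label{eq:schrodinger}
\phi=T_\nu\psi,\qquad\psi=T_\mu\phi
\end{equation}
has a solution on $\T$, which is smooth because $c_\eps$ is. For any solution, $e^{(\phi(x)+\psi(y)-c_\eps(x,y))/\eps}\mu(\dd x)\nu(\dd y)$ is the optimal plan, and $\Ec(\mu,\nu)=\langle\mu,\phi\rangle+\langle\nu,\psi\rangle$. The implicit function argument below follows Carlier and Laborde \cite{CL}.

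\begin{lemma}\label{lem:sinkhorn}
$(i)$ As $\eps\to0$, $\Ec\to\Wc_2^2$ uniformly on $\Pc^2$.

$(ii)$ Fix $\eps$, and let $s>n/2$. Near each point of $\Pc^2$, $\Ec$ extends to a $C^\infty$ function on an open subset of $H^{-s}\times H^{-s}$. In directions of zero mass, its derivatives do not depend on the extension, they are uniformly continuous on $\Pc^2$, and $\Ec'=(\phi,\psi)$.
\end{lemma}

\begin{proof}
$(i)$ Since $|c_\eps-d^2|\le C\eps$, we have $\Ec\ge\Wc_2^2-C\eps$. Divide $\T$ into $k^n$ cubes. On each product of two cubes, replace an optimal plan for $\Wc_2$ by the multiple of $\mu\otimes\nu$ with the same mass. The new coupling has entropy at most $n\log k$, so that $\Ec\le\Wc_2^2+C/k+C\eps+\eps n\log k$.

$(ii)$ The space $H^s$ is an algebra and $c_\eps$ is smooth. Thus $(\mu,\nu,\psi)\mapsto T_\mu T_\nu\psi$ is smooth from $H^{-s}\times H^{-s}\times H^s$ to $H^s$, near any point where $\mu,\nu\in\Pc$. It commutes with the addition of constants to $\psi$. At such a point, its derivative in $\psi$ is a compact Markov operator $P$, with a positive continuous kernel with respect to $\nu$. This operator strictly contracts oscillations. So $I-P$ is injective on $H^s/\R$, and hence invertible.

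The implicit function theorem gives a smooth map $\psi(\mu,\nu)$, normalised to have mean zero, such that $T_\mu T_\nu\psi-\psi$ is constant. For $\mu,\nu\in\Pc$ this constant is zero, since the two marginals of a measure have the same mass. The extension is $\langle\mu,T_\nu\psi\rangle+\langle\nu,\psi\rangle$. On $\Pc^2$ the partial derivative of this expression in $\psi$ vanishes, which gives $\Ec'=(\phi,\psi)$. The other claims hold because $\Pc^2$ is convex and compact, and differences of probability measures span a dense subspace of the distributions of zero mass.
\end{proof}

\begin{lemma}\label{lem:brownian}
Let $\G\subseteq\F$ satisfy the usual conditions, with $L^2(\Gc_T)$ separable, and assume that every $\G$--martingale is an $\F$--martingale. Let $X=X_0+\int b\,\dd s+M$ be $\F$--adapted, where $X_0$ is independent of $\Gc_T$, $\E\int_0^T|b|\dd s<\infty$, and $M$ is a continuous square--integrable $\F$--martingale with absolutely continuous bracket. After adding independent Brownian motions to the filtrations, $X$ is the state of a weak control. The conditional laws $\mu$ and $\mub$ can still be computed with the original $\G$.
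\end{lemma}

\begin{proof}
Consider the continuous square--integrable $\G$--martingales which are null at $0$ and have absolutely continuous bracket. They form a separable stable subspace. It is generated by strongly orthogonal martingales $(N^k)_{k\ge1}$, which we normalise so that $\dd\langle N^k\rangle=\mathbf 1_{E_k}\dd s$.

Let $M=\sum_k\int\gamma^k\dd N^k+M^\perp$ be the Kunita--Watanabe decomposition in $\F$, with $\gamma^k=0$ outside $E_k$. The martingale $M^\perp$ is continuous, and $\dd\langle M^\perp\rangle=\sigma^2\dd s$ for some symmetric $\sigma\ge0$. It therefore has zero covariation with purely discontinuous martingales, and with continuous martingales whose bracket is singular. Hence it is orthogonal to every square--integrable $\G$--martingale.

Add independent Brownian motions $(\widetilde B^k)$ to both filtrations, and $\widetilde W$ to $\F$. With $\sigma^+$ the pseudo--inverse of $\sigma$, set
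\[
B^k:=N^k+\int\mathbf 1_{E_k^c}\dd\widetilde B^k,\qquad W:=\int\sigma^+\dd M^\perp+\int(I-\sigma^+\sigma)\dd\widetilde W .
\]
By L\'evy's theorem these are independent Brownian motions, and $\dd M=\sigma\,\dd W+\gamma\,\dd B$.

Martingales of the enlarged $\G$ are still martingales of the enlarged $\F$. The process $W$ is orthogonal to all of them, since products of a bounded martingale of the original $\G$ with a bounded martingale of $\widetilde B$ form a total family. Thus, if $N$ is a bounded $\G$--martingale and $D\in\Fc_s$,
\[
\E[(W_t-W_s)N_T\mathbf 1_D]=\E[(W_tN_t-W_sN_s)\mathbf 1_D]=0 .
\]
So $W$ is a Brownian motion for the filtration $(\Fc_s\vee\Gc_T)_s$. This gives Definition \ref{def:weak}$(i)$, and the independence of $(X_0,W)$ and $\Gc_T$. The last claim holds because $(X,\alpha)$ and the original $\G$ are independent of $\widetilde B$.
\end{proof}

\end{document}
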